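# Variance Reduced Policy Evaluation with Additive Dependence on Sample Size and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation with a smooth nonlinear approximator is a finite-sum saddle problem, non-convex in the primal variable and strongly concave in the dual. Wai et al. showed that, with $m$ transitions, its squared primal-dual residual can be brought below $\epsilon$ in $\mathcal O(m/\epsilon)$ gradient calls. The best later bounds replace the factor $m$ by $\min\{\sqrt m\,\kappa,\,m^{3/4}\sqrt\kappa\}$, where $\kappa$ is the dual condition number. We use the fact that each transition contributes a concave function of the dual variable to reduce this factor to $\sqrt m+\kappa\log^2(2\kappa)$. We also prove that, under the same assumptions, every randomized algorithm needs a factor of order $\sqrt m+\min\{\kappa,m\}$. The complexity is thus determined up to $\log^2(2\kappa)$ for all $\kappa\le m$.

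## 1 Introduction

A standard way to evaluate a policy with a nonlinear approximator is to minimize the mean squared projected Bellman error (MSPBE) [2]. Wai, Hong, Yang, Wang and Tang [1] wrote its empirical version as a saddle problem with $m$ components. They proved that a SAGA-type method reaches a squared primal-dual residual of $\epsilon$ in $\mathcal O(m/\epsilon)$ gradient calls. Their bound treats the condition number $\kappa$ as a constant, and it assumes that the dual iterates stay bounded.

The number $\kappa$ is governed by the smallest eigenvalue of the Gram matrix of the approximator's gradients, so it can be large. In the best known finite-sum bounds it multiplies a power of $m$. Already at $\kappa=\sqrt m$, those bounds are of order $m/\epsilon$.

We show that, for the residual studied in [1], the two costs add. Let $L$ be the smoothness constant and $\Delta$ the initial gap.

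- We give an algorithm that needs $\mathcal O\big(m+(\sqrt m+\kappa\log^2(2\kappa))L\Delta/\epsilon\big)$ gradient calls. It requires no assumption on its iterates.
- We prove the lower bound $\Omega\big(m+(\sqrt m+\min\{\kappa,m\})L\Delta/\epsilon\big)$ for all randomized algorithms on the same problem class.
- On a bounded dual domain we remove strong concavity. With streaming samples this gives $\tilde{\mathcal O}(\epsilon^{-3/2})$ calls, the optimal exponent for plain non-convex minimization.

**Related Work** Variance reduced saddle point methods for linear policy evaluation appear in [3], and the nonlinear online case is studied in [4]. For general non-convex, strongly concave finite sums, SREDA [5] and Catalyst [6] improved the dependence on $m$ or $\kappa$. The closest results are those of Zhou [7] and Peng, Tang and Jia [8]. They show that making the gradient of the primal function small has complexity $\tilde\Theta(m+\min\{\sqrt m\kappa,m^{3/4}\sqrt\kappa\}L\Delta/\epsilon)$ under mean-square smoothness. The primal-dual residual, also called game stationarity, is treated in [9, 10].

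Several of our tools come from earlier work. Recursive gradient estimates are due to [11, 12], with nested and tree-shaped versions in [13, 14]. Our inner loop adapts SARAH for cocoercive operators [15], in a weighted norm as in [16]. The primal proximal term is standard [17], and [7] carries an estimate across proximal subproblems. Our lower bound uses chains [18], flat regions that hide coordinates [19], and links owned by random components [7, 8]. To these we add a multi-scale convex penalty on the dual variable, matched to the tree of estimates, and a chain that cannot be stalled by a small dual residual.

**Organization** §2 sets up the problem and §3 describes the algorithm. §4 states the theorems and key lemmas, and §5 gives an extension. Complete proofs are in the supplementary material.

## 2 Markov Decision Process and Nonlinear Function Approximation

Fix a policy in a Markov decision process with reward $\mathcal R$ and discount $\gamma$, and let $s_1,a_1,\dots,s_{m+1}$ be an observed trajectory. For a smooth family of value functions $V_\theta$, put
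$$g_i(\theta)=\nabla_\theta V_\theta(s_i),\qquad \delta_i(\theta)=\mathcal R(s_i,a_i)+\gamma V_\theta(s_{i+1})-V_\theta(s_i).$$
Following [1], define
$$\mathcal L_i(\theta,w)=\delta_i(\theta)\,g_i(\theta)^\top w-\tfrac12\big(g_i(\theta)^\top w\big)^2. \tag{1}$$
We study
$$\min_{\theta\in\Theta}J(\theta),\qquad J(\theta)=\max_{w\in W}\mathcal L(\theta,w),\qquad \mathcal L=\frac1m\sum_{i=1}^m\mathcal L_i, \tag{2}$$
where $\Theta$ and $W$ are closed and convex. If $W$ contains the unconstrained maximizers, $J$ is the empirical MSPBE. Our results hold for any continuously differentiable components that satisfy the assumptions of §4.

### 2.1 Stationarity Measure

Write $z=(\theta,w)$ and $Z=\Theta\times W$, with projection $\mathcal P_Z$ and normal cone $\mathcal N_Z$. For $v=(v^\theta,v^w)$ let $\mathsf Sv=(v^\theta,-v^w)$. For $\beta>0$ define
$$\mathcal G_\beta(z)=\beta^{-2}\|z-\mathcal P_Z(z-\beta\mathsf S\nabla\mathcal L(z))\|^2,\qquad \mathcal G_0(z)=\min_{\xi\in\mathcal N_Z(z)}\|\mathsf S\nabla\mathcal L(z)+\xi\|^2 .$$
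When $w$ is unconstrained, $\mathcal G_\beta$ is the measure of [1, Theorem 1]. Since $z=\mathcal P_Z(z+\beta\xi)$ for $\xi\in\mathcal N_Z(z)$, we have $\mathcal G_\beta\le\mathcal G_0$. We prove the upper bound for $\mathcal G_0$ and the lower bound for every $\mathcal G_\beta$ with $0\le\beta\le1/L$.

## 3 Multi-Scale Variance Reduced Policy Evaluation

Let $L\ge\mu>0$ be the constants of §4. Set $\kappa=L/\mu$ and $M=\operatorname{diag}(LI,\mu I)$. The parameters are
$$\tau=10^{-4},\quad \eta=\frac{\tau^2}{25\kappa},\quad n=\Big\lceil\frac4\eta\ln\frac1\tau\Big\rceil,\quad h=\lfloor\log_2\kappa\rfloor+1,\quad N=2^h\in(\kappa,2\kappa],$$
$$P=\lceil\sqrt m/\kappa\rceil,\qquad b=\lceil2(h+1)\kappa/\tau^3\rceil,\qquad B=\lceil2P\kappa^2/\tau^3\rceil .$$
We have not optimized the constants. For $0\le j\le h$ let
$$\omega_j=\min\{(h-j+1)^2,\,h+1\},\qquad \lambda_j=\tau\mu/\omega_j .$$
Using $\pi^2/6+1<3$ and $\sum_{i\ge1}2^{-i}(i+1)^2=11$, we get
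$$\lambda_h=\tau\mu,\qquad \lambda_j\ge\frac{\tau\mu}{h+1},\qquad \sum_{j=0}^h\lambda_j\le3\tau\mu,\qquad \sum_{j<h}2^j\omega_j\le11N. \tag{3}$$

Let $[k]_j=2^j\lfloor k/2^j\rfloor$. For $k\ge1$, let $j(k)$ be the largest $j\le h$ with $2^j\mid k$, and let $k^-=k-2^{j(k)}$. The round that starts at $z_k$ uses the penalty
$$U_k(z)=L\|\theta-\theta_k\|^2+\frac12\sum_{j=0}^h\lambda_j\|z-z_{[k]_j}\|^2. \tag{4}$$
Finally, $\mathsf D_s(z,z')$ denotes the average of $\nabla\mathcal L_i(z)-\nabla\mathcal L_i(z')$ over $s$ fresh, independent, uniform indices.

---
**Algorithm 1** Multi-scale primal-dual method

1. Given $z_0\in Z$ and $K$, set $v_0=\nabla\mathcal L(z_0)$.
2. For $k=1,\dots,K$, compute $(z_k,\tilde v_k)=\mathrm{Inner}(z_{k-1},v_{k-1},U_{k-1})$ and update the estimate:
   - if $N\nmid k$, set $v_k^w=\tilde v_k^w$ and $v_k^\theta=v_{k^-}^\theta+\mathsf D^\theta_{2^{j(k)}b}(z_k,z_{k^-})$;
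   - if $N\mid k$ and $NP\nmid k$, set $v_k=v_{k-N}+\mathsf D_B(z_k,z_{k-N})$;
   - if $NP\mid k$, set $v_k=\nabla\mathcal L(z_k)$.
3. Return $z_{\tilde K}$, with $\tilde K$ uniform on $\{0,\dots,K-1\}$.

**Subroutine** $\mathrm{Inner}(z,v,U)$. Set $(y_0,\hat v_0)=(z,v)$. For $t=0,\dots,n-1$, compute
$$y_{t+1}=\mathcal P_Z\big(y_t-\eta M^{-1}\mathsf S(\hat v_t+\nabla U(y_t))\big),\qquad \hat v_{t+1}=\hat v_t+\mathsf D_1(y_{t+1},y_t).$$
Return $(y_n,\hat v_n)$.

---

The penalty (4) is *convex* in $w$, which is the opposite of the usual sign for a maximizing variable. It uses up a small part of the strong concavity. In return, movement of $w$ at each dyadic time scale is charged to a decrease of the objective. The variance of the primal estimate depends on exactly these movements.

The method stores $\mathcal O(\log(2\kappa))$ vectors, whereas [1] keeps a table with $m$ entries.

## 4 Convergence Analysis

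Below, $\mathbb E_i$ is the average over components.

**Assumption 1.** *For each $\theta\in\Theta$, $\mathcal L(\theta,\cdot)$ is $\mu$-strongly concave on $W$. Also $J^\star=\inf_\Theta J>-\infty$.*

**Assumption 2.** *For $z,z'\in Z$, $\ \mathbb E_i\|\nabla\mathcal L_i(z)-\nabla\mathcal L_i(z')\|^2\le L^2\|z-z'\|^2$.*

**Assumption 3.** *For $\theta\in\Theta$ and $w,w'\in W$,*
$$\mathbb E_i\|\nabla_w\mathcal L_i(\theta,w')-\nabla_w\mathcal L_i(\theta,w)\|^2\le2L\,D_\theta(w',w),$$
*where $D_\theta(w',w)=\mathcal L(\theta,w)+\langle\nabla_w\mathcal L(\theta,w),w'-w\rangle-\mathcal L(\theta,w')$.*

Assumption 3 holds whenever each $\mathcal L_i(\theta,\cdot)$ is concave and $L$-smooth on the whole space. It adds no restriction in policy evaluation. For (1), with $d=w'-w$, its left side is $\mathbb E_i\|g_i\|^2(g_i^\top d)^2$ and $D_\theta=\frac12\mathbb E_i(g_i^\top d)^2$. Thus the Lipschitz constants $L_\theta,L_w$ of [1, Assumption 3] give Assumptions 2 and 3 with $L^2=2(L_\theta^2+L_w^2)$.

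The bounded-iterate assumption of [1] is not needed. For compact $\Theta$, take $W$ to be a centered ball of positive radius at least $\max_\Theta\|\nabla_w\mathcal L(\theta,0)\|/\mu$. This ball contains every unconstrained maximizer, and $\langle\nabla_w\mathcal L,w\rangle\le0$ on its boundary. The dual part of $\mathcal G_0$ therefore equals $\|\nabla_w\mathcal L\|^2$, so $\mathcal G_0$ dominates the measure of [1].

**Summary of Main Results** Let $\|v\|_*^2=\|v^\theta\|^2/L+\|v^w\|^2/\mu$, and define
$$\operatorname{res}(z,v)=\min_{\xi\in\mathcal N_Z(z)}\|\mathsf Sv+\xi\|_*,\qquad \rho(z)=\operatorname{res}(z,\nabla\mathcal L(z)),\qquad \Delta(z)=J(\theta)-J^\star+\rho(z)^2 .$$
We write $\operatorname{res}^w$ for the dual block of $\operatorname{res}$.

> **Theorem 1.** *Under Assumptions 1–3, there is a universal constant $C$ such that, for every $K\ge1$, Algorithm 1 satisfies*
> $$\mathbb E\,\mathcal G_0(z_{\tilde K})\le CL\Delta(z_0)/K .$$
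> *If $\Delta(z_0)\le\Delta$ and $0<\epsilon\le L\Delta$, it reaches $\mathbb E\,\mathcal G_0\le\epsilon$ with a deterministic budget of*
> $$\mathcal O\Big(m+\big(\sqrt m+\kappa\log^2(2\kappa)\big)\frac{L\Delta}{\epsilon}\Big)$$
> *component gradients.*

If only $J(\theta_0)-J^\star\le\Delta$ is known, Lemma 4 gives the same result after a warm start. Its cost is $\mathcal O((m+\kappa)\log(2+\rho(z_0)^2/\Delta))$, independent of $\epsilon$.

> **Theorem 2.** *There is a universal $c>0$ with the following property. Let $m\ge2$, $\kappa\ge1$, $0<\epsilon\le cL\Delta$ and $0\le\beta\le1/L$. Suppose a randomized algorithm queries component values and gradients at points of $Z$. Suppose it returns $z\in Z$ with $\mathbb E\,\mathcal G_\beta(z)\le\epsilon$ on every instance, in every dimension, that satisfies Assumptions 1–3 and $\Delta(z_0)\le\Delta$. Then its query budget is at least*
> $$c\Big(m+\big(\sqrt m+\min\{\kappa,m\}\big)\frac{L\Delta}\epsilon\Big).$$

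The bounds agree up to $\log^2(2\kappa)$ when $\kappa\le m$, and up to constants when $\kappa\log^2(2\kappa)\le\sqrt m$.

**Comparison to Prior Work** The table lists the coefficient of $1/\epsilon$. Smoothness and initial gaps are normalized, and logarithms are omitted.

| Result | Criterion | Coefficient |
|---|---|---|
| Wai et al. [1], with their explicit step sizes | primal-dual residual | $m\kappa^4$ |
| SREDA [5], $\kappa\le\sqrt m$ | $\nabla J$ | $\sqrt m\,\kappa^2$ |
| Catalyst [6] | $\nabla J$ | $m+m^{3/4}\sqrt\kappa$ |
| Khan and Xu [9] | primal-dual residual | $\sqrt m\,\kappa$ |
| Zhou [7]; Peng et al. [8] | $\nabla J$ | $\min\{\sqrt m\,\kappa,\ m^{3/4}\sqrt\kappa\}$ |
| **Theorem 1** | primal-dual residual | $\sqrt m+\kappa$ |
| **Theorem 2** (lower bound) | primal-dual residual | $\sqrt m+\min\{\kappa,m\}$ |

A small $\nabla J$ yields a small residual after one dual solve, so [7, 8] also give the best earlier bound for the residual that we know of. Up to logarithms, Theorem 1 improves it by a factor $\kappa$ for $\kappa\le\sqrt m$, and remains better until $\kappa\approx m^{3/2}$. At $\kappa=\sqrt m$ the coefficient drops from $m$ to $\sqrt m$.

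This does not contradict the lower bounds of [7, 8]. Those concern the stronger criterion $\nabla J$ and do not impose Assumption 3.

### 4.1 Proof Outline

**Key Lemmas** The subroutine contracts the residual of the *estimated* gradient, whatever error that estimate starts with.

**Lemma 1.** *Let $U$ be quadratic with Hessian $\operatorname{diag}((2L+\lambda)I,\lambda I)$, where $0\le\lambda\le\mu/2$. Let $(z^+,\tilde v)=\mathrm{Inner}(z,v,U)$, $r=\operatorname{res}(z,v+\nabla U(z))$ and $\zeta=(\tilde v-\nabla\mathcal L(z^+))-(v-\nabla\mathcal L(z))$. Then*
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|_*^2\le\tau^2r^2,\qquad \mathbb E\operatorname{res}(z^+,\tilde v+\nabla U(z^+))^2\le\tau^2r^2 .$$

For Algorithm 1, define the errors and residuals
$$e_k=v_k-\nabla\mathcal L(z_k),\qquad \tilde e_k=\tilde v_k-\nabla\mathcal L(z_k),\qquad \zeta_k=\tilde e_k-e_{k-1},$$
$$r_k=\operatorname{res}(z_k,v_k+\nabla U_k(z_k)),\qquad \tilde r_k=\operatorname{res}(z_k,\tilde v_k+\nabla U_{k-1}(z_k)).$$
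Let $r_k^w$ be the dual block of $r_k$. The next lemma describes one round.

**Lemma 2.** *With $H_k=\mathcal L+U_k$,*
$$H_k(z_{k+1})-H_k(z_k)\le\tfrac12\Big(\tilde r_{k+1}+\tfrac{\|\tilde e^\theta_{k+1}\|}{\sqrt L}\Big)^2+\big(r_k^w+\|\zeta_{k+1}\|_*\big)^2-\langle\tilde e_{k+1}^w,w_{k+1}-w_k\rangle .$$

Moving the centers of the penalty releases the amount
$$A_k:=U_{k-1}(z_k)-U_k(z_k)=L\|\theta_k-\theta_{k-1}\|^2+\frac12\sum_{j\le j(k)}\lambda_j\|z_k-z_{k-2^j}\|^2. \tag{5}$$
A *stage* is an interval $[p,p']$ with $N\mid p$, $0\le p<K$ and $p'=\min\{p+N,K\}$. For use in §5, we allow each full gradient in Algorithm 1 to carry a conditional mean-square error of at most $\nu^2$. Theorem 1 is the case $\nu=0$. Set
$$\mathsf A^2=\mathbb E\Big[\sum_{k=1}^KA_k+U_K(z_K)\Big],\qquad \Lambda=\frac{\rho(z_0)^2+\lceil K/N\rceil\nu^2/\mu}{\tau^2},\qquad \Gamma^2=\mathsf A^2+\Lambda,$$
$$\mathsf R^2=\sum_{k<K}\mathbb Er_k^2,\quad \mathsf R_w^2=\sum_{k<K}\mathbb E(r^w_k)^2,\quad \mathsf E_\theta^2=\sum_{k<K}\frac{\mathbb E\|e_k^\theta\|^2}L,\quad \mathsf E_w^2=\sum_{\rm stages}\frac{\mathbb E\|\tilde e_{p'}^w\|^2}\mu .$$

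**Lemma 3.** *We have $\mathsf R\le3\Gamma$, $\ \mathsf R_w\le3\sqrt\tau\,\Gamma$, $\ \mathsf E_\theta\le2\tau\Gamma$ and $\mathsf E_w\le4\tau\Gamma$.*

**Proof of Theorem 1** The delicate term is the inner product in Lemma 2. Bounding it round by round would incur $\|\tilde e^w\|^2/\mu$ every time. Within a stage, however, the dual error is a martingale, so these inner products telescope in expectation. The cost is incurred only once in $N\approx\kappa$ rounds, and the coarsest penalty absorbs it. This gives $\Gamma^2=\mathcal O(\Delta(z_0))$, and the expected residuals sum to $\mathcal O(L\Gamma^2)$. Appendix D has the details.

## 5 Conclusions and Extensions

For the primal-dual residual, sample size and conditioning contribute additively, and both contributions are necessary when $\kappa\le m$. The method also covers singular Gram matrices if $w$ is constrained to a bounded set, as in the experiments of [1].

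**Corollary 1.** *Suppose Assumptions 2 and 3 hold, $\mathcal L(\theta,\cdot)$ is concave, $W$ has diameter $D_W$, and $J(\theta_0)-J^\star\le\Delta$. For $0<\sqrt\epsilon\le\min\{LD_W,\Delta/D_W\}$, a point with $\mathbb E\,\mathcal G_0\le\epsilon$ can be found with*
$$\tilde{\mathcal O}\big(m+\sqrt m\,L\Delta\,\epsilon^{-1}+L^2D_W\Delta\,\epsilon^{-3/2}\big)$$
*gradient calls. If $\mathcal L$ is instead an expectation, accessed through i.i.d. samples with gradient variance at most $\sigma^2$, the same bound holds with $m=1+\sigma^2/\epsilon$.*

The streaming exponent $3/2$ cannot be improved even for minimization [20]. The earlier exponent for this residual, obtained without Assumption 3, is $9/4$ [10].

Our bounds do not meet for $\kappa>m$, and we do not know whether the logarithms are needed. The hard instances for the $\kappa$ term satisfy Assumptions 1–3. They are not of the form (1), and their joint smoothness constant $L$ holds in mean square rather than per component.

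---

# Supplementary Material

## A Proof of Lemma 1

Take $z,z'\in Z$. Let $d=z'-z$, $X_i=\nabla\mathcal L_i(z')-\nabla\mathcal L_i(z)$ and
$$Q=\big\langle\mathsf S(\mathbb E_iX_i+\nabla^2U\,d),\,d\big\rangle .$$
Expanding the definitions gives
$$\begin{aligned}\langle\mathsf S\mathbb E_iX_i,d\rangle={}&D_\theta(w',w)+D_{\theta'}(w,w')+\big[\mathcal L(\theta',w)-\mathcal L(z)-\langle\nabla_\theta\mathcal L(z),d^\theta\rangle\big]\\&+\big[\mathcal L(\theta,w')-\mathcal L(z')+\langle\nabla_\theta\mathcal L(z'),d^\theta\rangle\big].\end{aligned}$$
Each bracket is at least $-\frac L2\|d^\theta\|^2$, and each $D$ term is at least $\frac\mu2\|d^w\|^2$. Writing $D=D_\theta(w',w)$ and $\|d\|_M^2=d^\top Md$, we get
$$Q\ge L\|d^\theta\|^2+D\ge\tfrac12\|d\|_M^2. \tag{6}$$

Assumption 2 gives $\mathbb E_i\|X_i^\theta\|^2/L\le L\|d\|^2\le2\kappa Q$. Splitting at $(\theta,w')$ and using Assumptions 2 and 3 gives
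$$\mathbb E_i\|X_i^w\|^2/\mu\le(2L^2\|d^\theta\|^2+4LD)/\mu\le4\kappa Q .$$
Also $\|\nabla^2U\,d\|_*^2\le\frac{25}4Q$. Since $(\sqrt6+\frac52)^2<25$,
$$\mathbb E_i\|X_i\|_*^2\le6\kappa Q,\qquad \mathbb E_i\|X_i+\nabla^2U\,d\|_*^2\le25\kappa Q. \tag{7}$$

Apply this to $(y_t,y_{t+1})$, with corresponding $d_t$ and $Q_t$. Both are determined before the index of step $t$ is drawn. Put
$$u_t=\mathsf S(\hat v_t+\nabla U(y_t)),\qquad \varrho_t=\operatorname{res}(y_t,\hat v_t+\nabla U(y_t)),\qquad \pi_t=-Md_t/\eta .$$
Because $Z$ is a product, $\mathcal P_Z$ is nonexpansive in $\|\cdot\|_M$, and $M$ preserves normal cones. Comparing $y_{t+1}$ with $y_t=\mathcal P_Z(y_t+\eta M^{-1}\xi)$ for $\xi\in\mathcal N_Z(y_t)$ gives $\|\pi_t\|_*\le\varrho_t$. Optimality of the projection gives $\pi_t-u_t\in\mathcal N_Z(y_{t+1})$, so $\varrho_{t+1}\le\|\pi_t+u_{t+1}-u_t\|_*$. Conditionally on the past, (7) yields
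$$\mathbb E\varrho_{t+1}^2\le\|\pi_t\|_*^2-\frac2\eta Q_t+25\kappa Q_t\le\|\pi_t\|_*^2-\frac{Q_t}\eta. \tag{8}$$
By (6), $Q_t\ge\frac{\eta^2}2\|\pi_t\|_*^2$. Hence $\mathbb E\varrho_n^2\le(1-\eta/2)^nr^2\le\tau^2r^2$.

Summing (8) also gives $\sum_t\mathbb EQ_t\le\eta r^2$. The vector $\zeta$ is the sum of the martingale differences $X_i-\mathbb E_iX_i$ over the $n$ steps. It therefore has mean zero, and $\mathbb E\|\zeta\|_*^2\le6\kappa\eta r^2\le\tau^2r^2$. ∎

## B Proof of Lemma 2

By (3), $H_k$ is $L$-strongly convex in $\theta$ and $\mu/2$-strongly concave in $w$. Let $d=z_{k+1}-z_k$. Passing through $(\theta_k,w_{k+1})$ gives
$$H_k(z_{k+1})-H_k(z_k)\le\langle\nabla_\theta H_k(z_{k+1}),d^\theta\rangle-\tfrac L2\|d^\theta\|^2+\langle\nabla_wH_k(z_k),d^w\rangle-\tfrac\mu4\|d^w\|^2 .$$

Every $\xi\in\mathcal N_\Theta(\theta_{k+1})$ has $\langle\xi,d^\theta\rangle\ge0$. So the first inner product is at most
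$$\big(\tilde r_{k+1}+\|\tilde e^\theta_{k+1}\|/\sqrt L\big)\sqrt L\,\|d^\theta\| .$$
Every $\xi\in\mathcal N_W(w_k)$ has $\langle\xi,d^w\rangle\le0$, and $\nabla\mathcal L(z_k)=v_k+\zeta_{k+1}-\tilde e_{k+1}$. So the second is at most
$$\big(r_k^w+\|\zeta_{k+1}\|_*\big)\sqrt\mu\,\|d^w\|-\langle\tilde e^w_{k+1},d^w\rangle .$$
The inequalities $ax-x^2/2\le a^2/2$ and $ax-x^2/4\le a^2$ finish the proof. ∎

## C Proof of Lemma 3

All second moments are finite, by induction and Assumption 2. Lemma 1, applied conditionally in each round, gives
$$\sum_{k=1}^K\mathbb E\tilde r_k^2\le\tau^2\mathsf R^2,\qquad \sum_{k=1}^K\mathbb E\|\zeta_k\|_*^2\le\tau^2\mathsf R^2. \tag{9}$$
A complete stage appears in $A_{p'}$, and an incomplete last stage appears in $U_K(z_K)$. Thus
$$\sum_{\rm stages}\mathbb E\|z_{p'}-z_p\|^2\le\frac{2\mathsf A^2}{\tau\mu}. \tag{10}$$
For any vectors $a_j$, Cauchy–Schwarz and (3) give
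$$\Big\|\sum_j\lambda_ja_j\Big\|^2\le6\tau\mu\cdot\frac12\sum_j\lambda_j\|a_j\|^2. \tag{11}$$

**Errors at stage starts.** Let $\mathsf E_0^2=\mu^{-1}\sum_{\rm stages}\mathbb E\|e_p\|^2$. If $NP\mid p$, then $\mathbb E\|e_p\|^2\le\nu^2$. Otherwise
$$\mathbb E\|e_p\|^2\le\mathbb E\|e_{p-N}\|^2+\frac{L^2}B\mathbb E\|z_p-z_{p-N}\|^2 .$$
Each increment affects at most $P$ stages. By (10),
$$\mathsf E_0^2\le\lceil K/N\rceil\frac{\nu^2}\mu+\frac{2P\kappa^2}{B\tau}\mathsf A^2\le\tau^2\Gamma^2 .$$

**Primal errors.** For $N\nmid k$,
$$\mathbb E\|e_k^\theta\|^2\le\mathbb E\|e^\theta_{k^-}\|^2+\frac{L^2}{2^{j(k)}b}\mathbb E\|z_k-z_{k^-}\|^2 .$$
Unroll this back to the start of the stage. An index $l$ with $N\nmid l$ occurs in the unrolling of $k$ exactly when $l\le k<l+2^{j(l)}$. This multiplicity cancels the factor $2^{j(l)}$ in the batch size. By (3) and (5), $\|z_l-z_{l^-}\|^2\le2(h+1)A_l/(\tau\mu)$. Therefore
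$$\mathsf E_\theta^2\le\frac{N}{\kappa}\mathsf E_0^2+\frac{2(h+1)\kappa}{b\tau}\mathsf A^2\le3\tau^2\Gamma^2 .$$

**Dual errors.** For $p<k<p'$ we have $e_k^w=\tilde e_k^w$. Hence $e_p^w,\tilde e_{p+1}^w,\dots,\tilde e_{p'}^w$ is a martingale with increments $\zeta_k^w$, for the filtration generated by completed rounds. By (9),
$$\mathsf E_w\le\mathsf E_0+\tau\mathsf R\le\tau\Gamma+\tau\mathsf R .$$

**Residuals.** The function $\operatorname{res}(z,\cdot)$ is 1-Lipschitz in $\|\cdot\|_*$. Thus $(\mathbb Er_0^2)^{1/2}\le\rho(z_0)+\mathsf E_0\le2\tau\Gamma$, and for $k\ge1$,
$$r_k\le\tilde r_k+\|e_k-\tilde e_k\|_*+\|\nabla U_{k-1}(z_k)-\nabla U_k(z_k)\|_* .$$
The same inequality holds for the dual blocks. The last vector equals
$$\big(2L(\theta_k-\theta_{k-1}),0\big)+\sum_{j\le j(k)}\lambda_j(z_k-z_{k-2^j}).$$
By (11), its $*$-norm is at most $(2+\sqrt{6\tau})\sqrt{A_k}$, and that of its dual block is at most $\sqrt{6\tau A_k}$.

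The primal block of $e_k-\tilde e_k$ is $e_k^\theta-e_{k-1}^\theta-\zeta_k^\theta$. Its dual block vanishes unless $N\mid k$. Minkowski's inequality now gives
$$\begin{aligned}\mathsf R&\le2\tau\Gamma+\tau\mathsf R+(2\mathsf E_\theta+\tau\mathsf R)+(\mathsf E_0+\mathsf E_w)+(2+\sqrt{6\tau})\mathsf A\\&\le3\tau\mathsf R+(2+8\tau+\sqrt{6\tau})\Gamma .\end{aligned}$$
So $\mathsf R\le3\Gamma$, and hence $\mathsf E_w\le4\tau\Gamma$. Keeping only the dual blocks gives
$$\mathsf R_w\le2\tau\Gamma+\tau\mathsf R+\mathsf E_0+\mathsf E_w+\sqrt{6\tau}\,\mathsf A\le(10\tau+\sqrt{6\tau})\Gamma\le3\sqrt\tau\,\Gamma .\qquad∎$$

## D Proof of Theorem 1

**Summing the rounds.** Since $U_0(z_0)=0$, (5) gives
$$\sum_{k<K}\mathbb E[H_k(z_{k+1})-H_k(z_k)]=\mathbb E\mathcal L(z_K)-\mathcal L(z_0)+\mathsf A^2 .$$
By (9) and Lemma 3, the two squares in Lemma 2 sum in expectation to at most
$$\tfrac12(2\tau\mathsf R+\mathsf E_\theta)^2+(\mathsf R_w+\tau\mathsf R)^2\le(32\tau^2+10\tau)\Gamma^2 .$$
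For $p\le k<p'$, the martingale property gives
$$\mathbb E\langle\tilde e_{k+1}^w,w_{k+1}-w_k\rangle=\mathbb E\langle\tilde e_{p'}^w,w_{k+1}-w_k\rangle .$$
By (10) and Lemma 3, the inner products therefore contribute
$$-\sum_{\rm stages}\mathbb E\langle\tilde e^w_{p'},w_{p'}-w_p\rangle\le\mathsf E_w\sqrt{2/\tau}\,\mathsf A\le6\sqrt\tau\,\Gamma^2 .$$
With $\tau=10^{-4}$, we obtain
$$\mathsf A^2\le J(\theta_0)-\mathbb E\mathcal L(z_K)+\Gamma^2/10. \tag{12}$$

**The last iterate.** Strong concavity gives, for every $z\in Z$,
$$J(\theta)\le\mathcal L(z)+\tfrac12\operatorname{res}^w(z,\nabla\mathcal L(z))^2. \tag{13}$$
By (11),
$$\operatorname{res}^w(z_K,\nabla\mathcal L(z_K))\le\tilde r_K+\|\tilde e_K^w\|/\sqrt\mu+\sqrt{6\tau\,U_{K-1}(z_K)} .$$
Since $U_{K-1}(z_K)=A_K+U_K(z_K)$, the right side has root mean square at most $(7\tau+\sqrt{6\tau})\Gamma\le3\sqrt\tau\,\Gamma$. Thus $\mathbb E\mathcal L(z_K)\ge J^\star-5\tau\Gamma^2$. Substituting in (12) and adding $\Lambda$ to both sides gives
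$$\Gamma^2\le2\big(J(\theta_0)-J^\star+\Lambda\big). \tag{14}$$

**The stationarity measure.** We have
$$\sqrt{\mathcal G_0(z_k)}\le\sqrt L\,r_k+\|e_k^\theta\|+\|e_k^w\|+\|\nabla U_k(z_k)\| .$$
Second moments of a martingale increase, so $\sum_{k<K}\mathbb E\|e_k^w\|^2\le N\mu\,\mathsf E_w^2\le2L\mathsf E_w^2$. For the penalty, (3) and the triangle inequality give
$$\|\nabla U_k(z_k)\|\le3\tau\mu\sum_{j<h}\|z_{[k]_j}-z_{[k]_{j+1}}\| .$$
The $j$th summand is nonzero only if $l=[k]_j$ is an odd multiple of $2^j$. In that case $j(l)=j$ and $[k]_{j+1}=l^-$, so its square is at most $2A_l/\lambda_j$. Each such $l$ arises from at most $2^j$ values of $k$.

Put $\mathsf A_j^2=\sum_{1\le l\le K,\ j(l)=j}\mathbb EA_l$, so that $\sum_j\mathsf A_j^2\le\mathsf A^2$. Minkowski, Cauchy–Schwarz and (3) give
$$\sum_{k<K}\mathbb E\|\nabla U_k(z_k)\|^2\le18\tau\mu\Big(\sum_{j<h}\sqrt{2^j\omega_j}\,\mathsf A_j\Big)^2\le198\,\tau\mu N\mathsf A^2\le L\Gamma^2/25 .$$
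Together with Lemma 3, these bounds give $\sum_{k<K}\mathbb E\,\mathcal G_0(z_k)\le16L\Gamma^2$. By (14), with $C=32/\tau^2$,
$$\mathbb E\,\mathcal G_0(z_{\tilde K})\le C\Big(\frac{L\Delta(z_0)}K+\Big(1+\frac\kappa K\Big)\nu^2\Big). \tag{15}$$

**Cost.** The four kinds of update use the following numbers of calls.

- The subroutine uses $2nK$.
- Each level $j<h$ is updated at most $K/2^j$ times, so these levels use at most $2bhK$ in total.
- Stage updates use at most $2BK/N$.
- Full gradients use at most $m+mK/(NP)$.

The sum is $m+\mathcal O\big(K(\sqrt m+\kappa\log^2(2\kappa))\big)$. Take $\nu=0$ and $K=\lceil CL\Delta/\epsilon\rceil$. ∎

### D.1 Auxiliary Lemma

**Lemma 4.** *Let $U(z)=L\|\theta-\theta_0\|^2$. Starting from $z_0$, run $\mathrm{Inner}$ with this $U$ a total of $t$ times. Begin each run with a new gradient estimate of conditional mean-square error at most $\nu^2$. The result $\hat z$ satisfies*
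$$\mathbb E\Delta(\hat z)\le8\big(J(\theta_0)-J^\star\big)+12\cdot4^{-t}\rho(z_0)^2+108\,\nu^2/\mu .$$

*Proof.* Let $H=\mathcal L+U$ and $\varrho(z)=\operatorname{res}(z,\nabla H(z))$, so that $\varrho(z_0)=\rho(z_0)$. By Lemma 1, one run changes the root mean square of $\varrho$ from $x$ to at most
$$2\tau(x+\nu/\sqrt\mu)+\nu/\sqrt\mu\le x/2+\tfrac32\nu/\sqrt\mu .$$
Hence $(\mathbb E\varrho(\hat z)^2)^{1/2}\le2^{-t}\rho(z_0)+3\nu/\sqrt\mu$.

By (13) and the $L$-strong convexity of $H(\cdot,\hat w)$,
$$J(\hat\theta)+U(\hat z)\le H(\theta_0,\hat w)+\tfrac12\varrho(\hat z)^2\le J(\theta_0)+\tfrac12\varrho(\hat z)^2 .$$
Also $\rho(\hat z)^2\le2\varrho(\hat z)^2+8U(\hat z)$. Therefore $\Delta(\hat z)\le8(J(\theta_0)-J^\star)+6\varrho(\hat z)^2$, and the claim follows. ∎

The bound (15) is affine in $\Delta(z_0)$. It therefore applies to the random start $\hat z$ with $\mathbb E\Delta(\hat z)$ in place of $\Delta(z_0)$.

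### D.2 Proof of Corollary 1

Put $\mu=\sqrt\epsilon/(2D_W)\le L$ and subtract $\frac\mu2\|w-w_0\|^2$ from every component. The new problem satisfies Assumptions 1–3 with constants $(2L,\mu)$. For Assumption 3 this follows from
$$4LD_\theta+2\mu^2\|d\|^2\le4L\big(D_\theta+\tfrac\mu2\|d\|^2\big),\qquad d=w'-w .$$
Its primal gap is at most $\Delta+\mu D_W^2/2\le2\Delta$. Its condition number is $\kappa=4LD_W/\sqrt\epsilon\le4L\Delta/\epsilon$.

The change moves $\sqrt{\mathcal G_0}$ by at most $\mu D_W=\sqrt\epsilon/2$. So it suffices to reach accuracy $\epsilon/4$ on the new problem.

Suppose $\nu^2\le\epsilon/(16C)$, which implies $\nu^2/\mu\le\Delta$. Logarithmically many runs in Lemma 4 give $\mathbb E\Delta(\hat z)=\mathcal O(\Delta)$. Then (15) is at most $\epsilon/4$ for a suitable $K=\mathcal O(L\Delta/\epsilon)$ with $K\ge\kappa$. The cost count above gives the stated bound.

For finite sums, $\nu=0$. For an expectation, replace each full gradient by an average of $m=1+\lceil16C\sigma^2/\epsilon\rceil$ samples. All other steps use only fresh i.i.d. indices, so their proofs are unchanged. ∎

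## E Proof of Theorem 2

It suffices to prove the two parts of the bound separately.

### E.1 The Term $m+\sqrt m\,L\Delta/\epsilon$

We use [8, Theorem 1] at condition number one. It concerns unconstrained sums that satisfy Assumption 2, are $L$-strongly concave in $w$, and have
$$J(0)-J^\star\le\Delta',\qquad\|\nabla\mathcal L(0)\|^2\le2L\Delta' .$$
For $m\ge2$ and $\varepsilon^2/(L\Delta')$ below a universal constant, it states that every randomized algorithm with $\mathbb E\|\nabla J\|\le\varepsilon$ needs $\Omega(m+\sqrt mL\Delta'/\varepsilon^2)$ queries. Its hard instances have $\nabla_w\mathcal L(0)=0$.

These instances satisfy Assumption 1 for every $\mu\le L$. They satisfy Assumption 3 because $D_\theta(w',w)\ge\frac L2\|w'-w\|^2$. They also have $\Delta(0)\le3\Delta'$ and
$$\|\nabla J\|\le\|\nabla_\theta\mathcal L\|+\|\nabla_w\mathcal L\|\le\sqrt{2\mathcal G_\beta}.$$
Take $\Delta'=\Delta/3$ and $\varepsilon^2=2\epsilon$. This also proves the whole theorem when $\kappa<10$.

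### E.2 The Term $\min\{\kappa,m\}L\Delta/\epsilon$

**Construction.** Let $\kappa\ge10$, and set
$$q=\min\{m,\lfloor\kappa/10\rfloor\},\qquad T=\lfloor10^{-4}L\Delta/\epsilon\rfloor\ge1,\qquad R=6+\sqrt q .$$
Define the convex function
$$\psi(t)=\begin{cases}0,&t\le1,\\(t-1)^2/2,&1\le t\le2,\\t-3/2,&t\ge2.\end{cases}$$
Let $\Sigma(r)=\{x\in\mathbb R_+^{d_0}:\|x\|_1\le r\}$, with $d_0$ chosen below. The variables are $\theta=(x_j,y_j)_{j\le T}$ and $w=\sqrt q\,(u_j)_{j\le T}$, where
$$x_j\in\Sigma(2),\qquad y_j\in\Sigma(R),\qquad u_j\in\Sigma(3).$$

Fix disjoint sets $I_1,\dots,I_q$ of $\lfloor m/q\rfloor$ components each, and let $a=m/\lfloor m/q\rfloor\le2q$. For each $j$, draw a coordinate $c_j\in\{1,\dots,d_0\}$ and an owner $o_j\in\{1,\dots,q\}$, all independently and uniformly. Let $\bar x_j,\bar y_j,\bar u_j$ be the $c_j$th coordinates of $x_j,y_j,u_j$, and put $\bar u_0=2$. Define
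$$f_i=\sum_{j=1}^T\Big[\psi(\bar y_j)(\bar u_j-3)-\psi(\bar x_j)\big(\bar y_j-\psi(\bar y_j)\big)-a\,\mathbf 1\{i\in I_{o_j}\}\,\psi(\bar u_{j-1})\,\bar x_j\Big]-\frac12\|u\|^2. \tag{16}$$
In the average $f$, the factor $a\mathbf 1\{\cdot\}$ becomes $1$. With $\alpha=100\sqrt\epsilon/L$, the instance is
$$\mathcal L_i(z)=\frac{L\alpha^2}{10}f_i(z/\alpha)$$
on the domain scaled by $\alpha$, started at $z_0=0$. The domain does not depend on the random draws.

**The assumptions hold.** Since $\bar x_j\in[0,2]$, each $f_i$ is $1/q$-strongly concave in $w$ on the whole space. Its smoothness constant in $w$ is at most $(1+2a)/q\le5$. After scaling, this gives strong concavity $L/(10q)\ge\mu$ and Assumption 3.

Consider the terms of (16) common to all components. They separate over $j$. In the variables $(\bar x_j,\bar y_j,\bar u_j)$, their second derivatives are bounded in absolute value by the entries of
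$$\begin{pmatrix}3/2&1&0\\1&3&1\\0&1&1\end{pmatrix}.$$
Their gradient is thus 5-Lipschitz in $(\theta,u)$, and hence in $(\theta,w)$.

The links $\psi(\bar u_{j-1})\bar x_j$ involve disjoint variables, and each has a $3/\sqrt q$-Lipschitz gradient in $(\theta,w)$. Each appears with weight $a$ in a fraction $1/a$ of the components. Their mean-square Lipschitz constant is therefore at most $\sqrt{9a/q}\le\sqrt{18}$. Since $5+\sqrt{18}<10$, Assumption 2 holds after scaling.

We have $\max_wf(0,w)=0$. Choosing $\bar u_j=3$ for all $j$ shows that $\max_wf(\theta,w)\ge-9T$ for every $\theta$. Also $\nabla_wf(0)=0$ and $\|\nabla_\theta f(0)\|=\frac12$. Hence $\Delta(z_0)\le TL\alpha^2\le\Delta$.

**A small residual forces the end of the chain.** We claim that, for $f$, the inequality $\mathcal G_0<1/8$ implies $\bar u_T>2$.

Suppose the $c_j$th coordinate of a block is below its largest feasible value. It can then be raised, either alone or while lowering one other coordinate by the same amount. The other coordinates have zero derivative in primal blocks and nonpositive derivative in dual blocks. So a primal derivative at most $-\frac12$ in that coordinate, or a $w$-derivative at least $\frac12$, forces $\mathcal G_0\ge1/8$.

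Now assume $\mathcal G_0<1/8$ and $\bar u_{j-1}\ge2$. Then $\partial f/\partial\bar x_j\le-\psi(\bar u_{j-1})\le-\frac12$, so $\bar x_j=2$. If $\bar u_j\le2$, then
$$\frac{\partial f}{\partial\bar y_j}=\psi'(\bar y_j)(\bar u_j-3)-\tfrac12\big(1-\psi'(\bar y_j)\big)\le-\tfrac12,$$
so $\bar y_j=R$. But then $\partial f/\partial\bar u_j\ge\psi(R)-4\ge\sqrt q$. The corresponding $w$-derivative is at least $1$, a contradiction. Thus $\bar u_j>2$, and the claim follows by induction.

Next suppose $\mathcal G_\beta(z)\le2\epsilon$ for $\mathcal L$, and let $z^+=\mathcal P_Z(z-\beta\mathsf S\nabla\mathcal L(z))$. Then $\|z^+-z\|\le\sqrt{2\epsilon}/L<\alpha$. Optimality of the projection gives
$$\mathcal G_0(z^+)\le(1+\beta L)^2\mathcal G_\beta(z)\le8\epsilon<\tfrac18(L\alpha/10)^2 .$$
So $\bar u_T>2$ at $z^+/\alpha$, and hence $\bar u_T>1$ at $z/\alpha$. By Markov's inequality, a successful algorithm outputs a point with $\bar u_T>1$ with probability at least $1/2$.

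**Reaching the end takes many queries.** Suppose the budget is at most $qT/16$. Consider a censored oracle with a counter $t$, initially $0$. On a query to component $i$, it first increases $t$ by one if $t<T$ and $i\in I_{o_{t+1}}$. It then answers using (16) with the sum restricted to $j\le t$.

Call a query point or the output *lucky* if $\max\{\bar x_j,\bar y_j,\bar u_j\}>1$ for some $j$ exceeding the counter at the moment the point is chosen. Both $\psi$ and $\psi'$ vanish on $(-\infty,1]$. The censored and true oracles therefore agree on every query that is not lucky.

In the censored run, the coordinates $c_j$ with $j>t$ are uniform given the past. For each $j$, a feasible point has at most $R+5$ coordinates at which $x_j$, $y_j$ or $u_j$ exceeds $1$. The probability of any lucky point is thus at most $(qT+1)T(R+5)/d_0$. Choose $d_0$ so that this is at most $1/8$.

Call link $j$ *fast* if the counter moves from $j-1$ to $j$ within $q/8$ queries. Condition on the algorithm's seed, all the coordinates $c_l$, and $o_1,\dots,o_{j-1}$. The components tried until $o_j$ is found then form a fixed sequence, so link $j$ is fast with probability at most $1/8$.

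Reaching $t=T$ within the budget requires at least $T/2$ fast links. By Markov's inequality, this has probability at most $1/4$.

Hence, with probability at least $5/8$, no point is lucky and the counter ends below $T$. On this event the true run equals the censored run, and its output has $\bar u_T\le1$. This contradicts the success probability of $1/2$. The budget therefore exceeds
$$qT/16=\Omega\big(\min\{\kappa,m\}L\Delta/\epsilon\big).\qquad∎$$
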